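# Contextual Robust Inventory and Pricing Is Tractable on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contextual robust optimization (CRO) model for multiproduct inventory and pricing is currently solved through a semidefinite lower bound. We ask whether the demand noise that makes robustness necessary also makes this approximation unnecessary. Consider $N$ products, $d$ regressors, and errors with bounded density. Under explicit conditioning assumptions, once the number of records is of order $d^2\log d$, the CRO model itself can be solved with high probability to any accuracy $\delta$, in time polynomial in the instance size and $1/\delta$. For fixed $N$, the time is polynomial in $\log(1/\delta)$. Without noise, the same task is NP-hard for a single product. We also show that the semidefinite bound can overstate the cost of parameter uncertainty by a factor of order $\sqrt N$.

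## 1 Introduction

A retailer who chooses prices and orders from a fitted regression knows neither the true coefficients nor the law of the errors. The paper *Managing Inventory and Pricing with Contextual Robust Optimization* (henceforth the CRO paper) guards against both. An adversary picks coefficients from an ellipsoid, the residuals are recomputed under those coefficients, and their distribution is then perturbed within a Wasserstein ball. The adversary's problem is nonconvex. The CRO paper therefore solves a semidefinite lower bound, which it proves exact when both radii vanish.

The input to this model is not arbitrary, however. Its statistical guarantees already assume that the recorded demands contain random errors. We show that this randomness also determines its computational complexity. There are three contributions.

1. **Tractability (Theorem 1).** With high probability, the model can be solved to arbitrary accuracy in polynomial time. The numbers of products and covariates are part of the input. The historical prices and covariates may be chosen adversarially, subject to conditioning bounds.
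2. **Noise is needed (Theorem 2).** If only the density assumption is removed, no such algorithm exists unless P = NP.
3. **The gain is substantial (Theorem 3).** With independent errors and zero Wasserstein radius, the semidefinite bound needs about $N$ times as many records to bring its charge for parameter uncertainty down to that of the exact model.

The main step is to show that, at the optimal price, only $O(\log S)$ of the $S$ records of each product have an undecided stockout status. This is delicate because the residuals, the optimal price, and the adversary's reply all depend on the same errors.

**Related literature.** Residual-based ambiguity sets are studied by Kannan et al. (2024), and protection against estimation error by Zhu et al. (2022) and Sim et al. (2025). Our inner problem is a robust sum of maxima. For such problems, Gorissen and den Hertog (2013) give exact methods without a polynomial time bound, as well as conservative decision rules. Xu and Burer (2018) give semidefinite approximations. Zhang et al. (2026) prove affine recourse optimal for one product in a related inventory model. Hardness of maximizing a sum of absolute values over a ball is known (see McCoy and Tropp 2011). Theorem 2 shows that hardness persists in the large-sample, well-conditioned regime of Theorem 1.

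The closest probabilistic result we know is that of El Housni and Goyal (2017). They bound the approximation factor of affine policies for two-stage problems with random constraint matrices. We obtain arbitrary accuracy, using only the randomness of the demand errors.

We borrow three ideas. Bounded densities as a source of tractability come from smoothed analysis (Spielman and Teng 2004, Beier and Vöcking 2006). Setting aside observations far from a quantile is due to Portnoy and Koenker (1997). Helmuth et al. (2021) show that strong independent random fields make sparse Ising models tractable. In our problem the interactions are dense, and the fields are coupled through an outer optimization.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\|x\|_{\Sigma^{-1}}^2=x^\top\Sigma^{-1}x$, and $\|\Lambda\|_\Sigma^2=\operatorname{tr}(\Lambda\Sigma\Lambda^\top)$. The all-ones vector is $\mathbf 1$. For an array $(y_{sn})$ indexed by records and products, $y^n\in\mathbb R^S$ is the column of product $n$.

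## 2 The CRO Model

This section recalls the model, as specified in the online appendix of the CRO paper, and states our assumptions.

The retailer observes a covariate $u\in\mathbb R^J$ and chooses prices and orders $(p,q)$ from a product $\mathcal P\times\mathcal Q$ of rational polytopes in $\mathbb R^N$. Every covariate vector has first entry one. Let $d=J+N$ and $x=(u,p)$. With ordering costs $c$ and emergency costs $g$, demand $v$ yields the profit
$$\varphi_{p,q}(v)=p^\top v-g^\top(v-q)^+-c^\top q.$$

The records are $\hat v_s=\Lambda^\star\hat x_s+\epsilon_s$, $s\in[S]$. The regressors $\hat x_s=(\hat u_s,\hat p_s)$ are fixed, with mean $\bar x$ and $\Sigma=S^{-1}\sum_s\hat x_s\hat x_s^\top\succ0$. Let $\Omega$ be the set of $\Lambda=(A,B)$ with $w^\top Bw\le0$ for all $w$. We do not require $B$ to be symmetric, which agrees with the duals in Appendix C of the CRO paper. Let $\hat\Lambda$ be the least-squares estimate over $\Omega$, and let
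$$\mathcal W(\gamma)=\{\Lambda\in\Omega\mid\|\Lambda-\hat\Lambda\|_\Sigma\le\gamma\}.$$
Let $\mathcal F(\Lambda,\theta)$ be the type-1 Wasserstein ball of radius $\theta$ around the empirical law of the residuals $\hat v_s-\Lambda\hat x_s$. The model is
$$Z(\gamma,\theta)=\max_{(p,q)\in\mathcal P\times\mathcal Q}\Phi(p,q),\qquad \Phi(p,q)=\inf_{\Lambda\in\mathcal W(\gamma),\ \mathbb P\in\mathcal F(\Lambda,\theta)}\mathbb E_{\mathbb P}[\varphi_{p,q}(\Lambda x+\tilde\epsilon)].\tag{CRO}$$
We abbreviate $Z=Z(\gamma,\theta)$.

For a convex Lipschitz loss on $\mathbb R^N$, the worst-case expectation over such a ball is the empirical mean plus $\theta$ times the Lipschitz constant (Mohajerin Esfahani and Kuhn 2018, theorem 6.3). With the convex function $L(p)=\|\max\{p,g-p\}\|$, this gives
$$\Phi=\min_{\Lambda\in\mathcal W(\gamma)}f_\Lambda,\qquad f_\Lambda(p,q)=\frac1S\sum_{s}\varphi_{p,q}\big(\hat v_s+\Lambda(x-\hat x_s)\big)-\theta L(p).\tag{1}$$

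Fix a maximizer $(p^\circ,q^\circ)$ of the population objective $\Phi^\star(p,q)=\mathbb E[\varphi_{p,q}(\Lambda^\star x+\epsilon_1)]-\theta L(p)$. Let $x^\circ=(u,p^\circ)$, and let $\alpha_n^\circ$ be the true stockout probability of product $n$ at this decision. A single condition number $K\ge2$ controls all scales.

**Assumption 1.** *The errors $\epsilon_s$ are i.i.d., with $\mathbb E\exp(w^\top\epsilon_s)\le\exp(\sigma^2\|w\|^2/2)$ for all $w$ and some $\sigma\le K$. Given its other components, each component of $\epsilon_s$ has a conditional density at most $K$.*

**Assumption 2.**

*(a) $\mathcal P\subseteq[0,K]^N$, $c\in[0,K]^N$, $g\in[1/K,K]^N$, and $w^\top B^\star w\le-\|w\|^2/K$ for all $w$.*

*(b) For all $s$ and $p\in\mathcal P$, both $\|\hat x_s\|_{\Sigma^{-1}}$ and $\|x\|_{\Sigma^{-1}}$ are at most $K\sqrt d$. For all $w\in\mathbb R^N$, $\|(0,w)\|_{\Sigma^{-1}}\le K\|w\|$.*

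*(c) $\sum_n(p_n^\circ-g_n\alpha_n^\circ)^2\ge N/K^2$ and $\|x^\circ-\bar x\|_{\Sigma^{-1}}\ge\sqrt d/K$.*

The average of $\|\hat x_s\|^2_{\Sigma^{-1}}$ is exactly $d$. Part (b) thus excludes extreme leverage and asks for some historical price variation. If $\mathcal Q$ does not bind, then $g_n\alpha_n^\circ=c_n$. Part (c) then asks for nonvanishing margins and a target point away from the historical mean.

Proposition 1 of the CRO paper states that, for such sub-Gaussian errors, with probability at least $1-S^{-2}$,
$$\|\hat\Lambda-\Lambda^\star\|_\Sigma\le\bar\gamma:=\sqrt{12\sigma^2(Nd+2\log S)/S}.\tag{2}$$
Its performance guarantees use $\gamma\in[0,\bar\gamma]$.

**Assumption 3.** *For a sufficiently large absolute constant $k$,*
$$\rho:=\gamma\sqrt{d/N}+d\sqrt{\log S/S}\le K^{-k}.$$

We have $\bar\gamma\le5K\sqrt{Nd\log S/S}$. Hence Assumption 3 holds for every $\gamma\in[0,\bar\gamma]$ once $S\ge36K^{2k+2}d^2\log S$.

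For fixed $K$ and $\sigma$, this is within a logarithm of the sample size at which the ellipsoid of radius $\bar\gamma$ becomes informative. Indeed, that ellipsoid can shift all $N$ predicted demands at $x^\circ$ simultaneously by order $d/\sqrt S$. The number $K$ may also grow with the dimension, at a polynomial cost in $S$.

## 3 Solving the CRO Model

We first express the adversary's problem through stockout patterns. We then show that few patterns matter and search over them.

### 3.1 Stockout Patterns

Let $\xi_s=\Sigma^{-1/2}\hat x_s$, $h=\Sigma^{-1/2}x$, and $r_s=\hat v_s-\hat\Lambda\hat x_s$. Let $\Pi_{st}=\xi_s^\top\xi_t/S$ be the hat matrix, and let $\Delta_n^\top$ be row $n$ of $(\Lambda-\hat\Lambda)\Sigma^{1/2}$. The excess demand in record $s$ is
$$\phi_{sn}(\Lambda)=[\hat v_s+\Lambda(x-\hat x_s)-q]_n=r_{sn}+[\hat\Lambda x-q]_n+\Delta_n^\top(h-\xi_s).$$
For a *pattern* $Y\in\{0,1\}^{S\times N}$, define $F(Y,\Lambda)=S^{-1}\sum_{s,n}(g_ny_{sn}-p_n)\phi_{sn}(\Lambda)$. Then
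$$f_\Lambda(p,q)=(p-c)^\top q-\theta L(p)-\max_YF(Y,\Lambda).\tag{3}$$
A binary array *follows* a real array if it equals one wherever the latter is positive and zero wherever the latter is negative. The maximizers in (3) are the patterns that follow $\phi(\Lambda)$.

Define
$$a_n=\frac1S\sum_s(g_ny_{sn}-p_n)(h-\xi_s),\qquad \|a\|^2=\sum_n\|a_n\|^2.$$
If $\mathcal W(\gamma)$ is the whole ellipsoid, then
$$V(Y):=\max_{\Lambda\in\mathcal W(\gamma)}F(Y,\Lambda)=F(Y,\hat\Lambda)+\gamma\|a\|.\tag{4}$$
For $a\ne0$, the unique maximizer is $\Delta_n=\gamma a_n/\|a\|$.

Let $b_s(p)=\xi_s^\top h/d$. For $\omega=(\beta,\tau,\zeta)$ and $y\in\{0,1\}^S$, define the *field*
$$\psi^n(y;p,\omega)=r^n+\beta\,b(p)+\frac\tau d\,\Pi y-\zeta\mathbf 1.\tag{5}$$
Substitute the maximizer of (4) into $\phi$ and use $\Pi\mathbf 1=\mathbf 1$. This gives $\phi^n=\psi^n(y^n;p,\omega)$ for some scalar $\zeta$ and
$$\beta=\frac{\gamma d}{\|a\|}\Big(p_n-\frac{g_n}{S}\mathbf 1^\top y^n\Big),\qquad\tau=\frac{\gamma d}{\|a\|}\,g_n.\tag{6}$$

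Call $y$ an *equilibrium* for $(n,p,\omega)$ if it follows its own field. Each column of a worst-case pattern with $a\neq0$ is therefore an equilibrium, and the other products affect it through only three scalars.

An equilibrium exists whenever $\tau\ge0$. Indeed, (5) is then the gradient of a convex quadratic, and any vertex maximizing that quadratic over $[0,1]^S$ follows its gradient.

### 3.2 Few Records Are Undecided

Let $Y^\circ$ be the true stockout pattern at $(p^\circ,q^\circ)$, so that $y^\circ_{sn}=1$ exactly when $\epsilon_{sn}>[q^\circ-\Lambda^\star x^\circ]_n$. From now on, $C$ denotes an absolute power of $K$. It may change between occurrences and does not depend on $k$.

**Lemma 1.** *Suppose Assumptions 1–3 hold. There is a set of samples, called regular, of probability $1-O(S^{-2})$ on which the following hold.*

*(i) $\mathcal W(\gamma)$ is the whole ellipsoid, $\hat\Lambda$ is the unconstrained least-squares estimate, and $f_\Lambda$ is concave for all $\Lambda\in\mathcal W(\gamma)$. The optimal price $p^\dagger$ is unique, and*
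$$Z-\Phi(p,q)\ge\|p-p^\dagger\|^2/(2K)\qquad\forall(p,q)\in\mathcal P\times\mathcal Q.\tag{7}$$

*(ii) Let $\lambda\ge\sqrt\rho$ and $\Phi(p,q)\ge Z-\lambda N$. If $Y$ follows $\phi(\Lambda)$ for some $\Lambda\in\mathcal W(\gamma)$, then*
$$\|p-p^\circ\|^2+\sum_n\big(S^{-1}\|y^n-y^{\circ n}\|_1\big)^2\le C\lambda N.\tag{8}$$

*(iii) If $\lambda=\sqrt\rho$ in (ii), then $\|a\|\ge\sqrt{Nd}/(2K^2)$.*

Let $\mathcal G$ consist of the points of $[-1,1]\times[0,1]\times[-S,S]$ with coordinates in $S^{-2}\mathbb Z$, so that $|\mathcal G|\le18S^7$. Set
$$\bar\beta=2K^3\rho,\qquad\eta=\frac1{50KS},\qquad m_0=\lceil10\log S\rceil.$$

**Lemma 2.** *Suppose Assumptions 1–3 hold. With probability $1-O(S^{-2})$, the sample is regular and has the following property. For every $n$, every $\omega\in\mathcal G$ with $|\beta|,\tau\le\bar\beta$, and every equilibrium for $(n,p^\dagger,\omega)$, its field $\psi$ satisfies*
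$$\#\{s\mid|\psi_s|\le\eta w\}\le\max\{m_0,w\}\qquad\forall w\ge0.\tag{9}$$

### 3.3 The Algorithm

Given a decision $(p,q)$ and a tolerance $\delta$, the following oracle returns a coefficient matrix.

1. For each product $n$, start a list $\mathcal Y_n$ with $0$, $\mathbf 1$, and the indicator of $\phi^n(\hat\Lambda)>0$.
2. For each $n$ and $\omega\in\mathcal G$, start from $y=0$. Replace $y$ by the indicator of $\psi^n(y;p,\omega)>0$, and do this $\lceil\log_2S\rceil$ times. Let $\tilde\psi$ be the field of the last iterate and $\tilde y$ the indicator of $\tilde\psi>0$.
3. For each such $\tilde y$, add to $\mathcal Y_n$ all binary vectors that agree with it outside the $12m_0$ coordinates with smallest $|\tilde\psi_s|$.
4. Maximize $V$ over $\mathcal Y_1\times\dots\times\mathcal Y_N$ to within $\delta$ by dynamic programming. Return a maximizer in (4) for the resulting pattern.

Far from the optimum, the oracle may miss the worst case. Its error is nevertheless small compared with the suboptimality of the queried decision, and this suffices for a cutting-plane method.

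**Proposition 1.** *The oracle runs in time polynomial in $S$ and $1/\delta$. On the event of Lemma 2, for every $(p,q)\in\mathcal P\times\mathcal Q$, it returns $\Lambda\in\mathcal W(\gamma)$ with*
$$f_\Lambda(p,q)\le\Phi(p,q)+\tfrac12\big(Z-\Phi(p,q)\big)+\delta.\tag{10}$$
*For fixed $N$, (10) can be achieved with $\delta=0$ in time polynomial in $S$.*

Because the data are real, time counts arithmetic operations, comparisons, and square roots. The *instance size* is the sum of $S$, the encoding length of $\mathcal P\times\mathcal Q$, and $\log(2+\theta+\|u\|+\|\hat\Lambda\|_{\mathrm F})$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There is a deterministic algorithm, not requiring knowledge of $K$, with the following property. With probability $1-O(S^{-2})$, simultaneously for all $\delta\in(0,1)$, it returns a feasible $(p,q)$ and a number $\hat Z$ such that*
$$Z(\gamma,\theta)-\delta\le\hat Z\le\Phi(p,q)\le Z(\gamma,\theta).$$
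*Its running time is a polynomial of absolute degree in the instance size and $1/\delta$. For fixed $N$, the time can be made polynomial in the instance size and $\log(1/\delta)$.*

## 4 The Roles of Noise and Approximation

### 4.1 Hardness without Noise

Zero errors are sub-Gaussian, so they violate only the density condition in Assumption 1.

**Theorem 2.** *It is NP-hard to compute $Z(\gamma,0)$ to within $S^{-2}$. This holds for rational instances with $N=1$, zero errors, and $\gamma\le S^{-1/2}$ that satisfy Assumptions 2 and 3 with $K=4$.*

### 4.2 Comparison with Enhanced Affine Recourse Adaptation

The CRO paper (Proposition 5 and Appendix C) restricts the emergency order in record $s$ to
$$o_s(\Lambda,\epsilon,\nu)=o_s^0+\Lambda w_s+O_s\epsilon+\nu o_s^1.$$
Its lower bound $\underline Z(\gamma,\theta)$ is the maximum of $\theta\kappa-c^\top q+S^{-1}\sum_st_s$. The variables are these rules, $(p,q)\in\mathcal P\times\mathcal Q$, scalars $t_s$ and $\kappa\le0$, and matrices $D_s$ with $\sum_sD_s=0$. The constraints are
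$$t_s\le p^\top(\Lambda x+\epsilon)-g^\top o_s(\Lambda,\epsilon,\nu)-\kappa\nu+D_s\bullet\Lambda,\qquad o_s(\Lambda,\epsilon,\nu)\ge(\Lambda x+\epsilon-q)^+,\tag{11}$$
for all $\Lambda\in\mathcal W(\gamma)$ and $\|\epsilon-\hat v_s+\Lambda\hat x_s\|\le\nu$.

We compare both models with the estimate-then-optimize value $Z(0,0)$.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\theta=0$ and $N\ge2$. Suppose also that the errors are independent across products and $\alpha_n^\circ\in[1/K,1-1/K]$ for all $n$. With probability $1-O(S^{-2})$,*
$$Z(0,0)-Z(\gamma,0)\le2K^2\gamma\sqrt{Nd},\qquad Z(0,0)-\underline Z(\gamma,0)\ge\frac NC\min\{\gamma\sqrt d,1\}.$$

Take $\gamma=\bar\gamma$, fix $K$ and $\sigma$, and suppose $\log S\le Nd$. Per product, the exact model deducts $O(d/\sqrt S)$. The semidefinite bound deducts $\Omega(\min\{d\sqrt{N/S},1\})$. This is the factor of $N$ in sample size mentioned in the introduction. The comparison concerns guaranteed profit rather than realized profit.

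## 5 Concluding Remarks

The CRO model is hard in the worst case but tractable on well-conditioned noisy data. Theorem 1 is a complexity result. Its constants and polynomial degree are large, and we have not tested an implementation. We leave open the cases in which $B$ is constrained to be symmetric, the sign constraint on $B$ binds, $x^\circ=\bar x$, or sales are lost.

## Appendix A Proofs

Assumption 3 makes $C\rho^{1/4}$ as small as needed and gives $S\ge C$. We use these facts and $N\le d\le S$ without comment. Assumption 2 gives
$$|\Pi_{st}|\le\frac{K^2d}S,\qquad\|b(p)\|_\infty\le K^2,\qquad\|b(p)-b(p')\|_\infty\le\frac{K^2}{\sqrt d}\|p-p'\|.\tag{12}$$
The profit is a sum of $K$-Lipschitz functions of the individual demands, and $\|h-\xi_s\|\le2K\sqrt d$. Hence
$$|f_\Lambda-f_{\Lambda'}|\le2K^2\sqrt{Nd}\,\|\Lambda-\Lambda'\|_\Sigma.\tag{13}$$
Let $\bar\xi=\Sigma^{-1/2}\bar x$ and $h^\circ=\Sigma^{-1/2}x^\circ$. The first column of $\Sigma$ is $\bar x$, so $\xi_s^\top\bar\xi=h^\top\bar\xi=\|\bar\xi\|^2=1$.

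**Proof of Lemma 1.** Let $a_n^\circ$ be the value of $a_n$ at $(Y^\circ,p^\circ)$. Then $\mathbb Ea_n^\circ=(g_n\alpha_n^\circ-p_n^\circ)(h^\circ-\bar\xi)$. Call a sample regular if (2) holds and, for every $n$:

- $\|\epsilon^n\|_\infty\le3K\sqrt{\log S}$;
- the empirical distribution function of $\epsilon^n$ is uniformly within $\sqrt{2\log S/S}\le\rho$ of the true one;
- $\|a_n^\circ-\mathbb Ea_n^\circ\|\le5K^2\rho$.

For each $n$, each condition fails with probability $O(S^{-3})$. For the first, use the sub-Gaussian tail bound. For the second, use the Dvoretzky–Kiefer–Wolfowitz inequality. For the third, use McDiarmid's inequality: the norm has mean at most $2K^2\sqrt{d/S}$ and bounded differences $2K^2\sqrt d/S$.

(i) Every $\Lambda=(A,B)$ in the whole ellipsoid satisfies
$$\|\Lambda-\Lambda^\star\|_\Sigma\le\gamma+\bar\gamma\le5K\rho\sqrt{N/d}.\tag{14}$$
By Assumption 2(a) and (b),
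$$w^\top Bw\le(-1/K+5K^2\rho)\|w\|^2\le-\|w\|^2/(2K).$$
Thus the ellipsoid lies in the interior of $\Omega$, and $\hat\Lambda$ is the unconstrained estimate. Moreover, each $f_\Lambda+\|p\|^2/(2K)$ is concave, and so is their minimum $\Phi+\|p\|^2/(2K)$. This yields (7).

(ii) We first bound $|\Phi-\Phi^\star|$. By (13) and (14), $|\Phi-f_{\Lambda^\star}|\le C\rho N$.

The difference $|f_{\Lambda^\star}-\Phi^\star|$ is at most $K$ times the sum over products of the $L^1$ distances between the empirical and true distribution functions. By the first two regularity conditions and the sub-Gaussian tail, each distance is at most $C\log S/\sqrt S\le C\sqrt\rho$. Therefore $|\Phi-\Phi^\star|\le C\sqrt\rho N$ uniformly, and
$$\Phi^\star(p^\circ,q^\circ)-\Phi^\star(p,q)\le C\lambda N.$$

Let $z=q-\Lambda^\star x$, $\ell_n(t)=\mathbb E(\epsilon_{1n}-t)^+$, and $\alpha_n=-\ell_n'(z_n)=\mathbb P[\epsilon_{1n}>z_n]$. Then
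$$\Phi^\star(p,q)=p^\top\Lambda^\star x-c^\top q-\theta L(p)-\sum_ng_n\ell_n(z_n).$$
The function $\ell_n$ is convex with $K$-Lipschitz derivative. At $z_n$, it therefore exceeds its tangent at $z_n^\circ$ by at least $(\alpha_n-\alpha_n^\circ)^2/(2K)$. The directional derivative of $\Phi^\star$ at $(p^\circ,q^\circ)$ toward $(p,q)$ is nonpositive. It follows that
$$\frac{\|p-p^\circ\|^2}K+\frac{\|\alpha-\alpha^\circ\|^2}{2K^2}\le C\lambda N.\tag{15}$$

Finally, let $\rho_n$ be $2K\sqrt d$ times the $\Sigma$-norm of row $n$ of $\Lambda-\Lambda^\star$. Then $|\phi_{sn}(\Lambda)-(\epsilon_{sn}-z_n)|\le\rho_n$, and $\sum_n\rho_n^2\le C\rho^2N$ by (14). If $y_{sn}\ne y_{sn}^\circ$, then $\epsilon_{sn}$ is within $\rho_n$ of the interval between $z_n$ and $z_n^\circ$. Regularity gives
$$S^{-1}\|y^n-y^{\circ n}\|_1\le|\alpha_n-\alpha_n^\circ|+2K\rho_n+2\rho.$$
Together with (15), this proves (8).

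(iii) The definition of $a_n$ gives
$$\|a_n-a_n^\circ\|\le2K\sqrt d\,\big(KS^{-1}\|y^n-y^{\circ n}\|_1+|p_n-p_n^\circ|\big)+K^2\|p-p^\circ\|.$$
By (8) and the third regularity condition, $\|a-\mathbb Ea^\circ\|\le C\rho^{1/4}\sqrt{Nd}$. Assumption 2(c) gives $\|\mathbb Ea^\circ\|\ge\sqrt{Nd}/K^2$, and the claim follows. $\square$

**Proof of Lemma 2.** Call a vector *crowded at level* $m\in\mathbb N$ if at least $m$ of its entries lie in $[-\eta m,\eta m]$. If $\psi$ is not crowded at any level above $m$, then
$$\#\{s\mid|\psi_s|\le\eta w\}\le\max\{m,w\}\qquad\forall w\ge0,\tag{16}$$
as one sees by testing the level $\max\{m+1,\lceil w\rceil\}$. It therefore suffices to exclude crowding at the levels $m_0<m\le S$.

*Levels $m>4d\log S$.* Let $\Xi$ be the matrix with rows $\xi_s^\top$. Every field has the form $\epsilon^n-\Xi w$ for some $w\in\mathbb R^d$. We exclude crowding for all such vectors at once.

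Fix $T\subseteq[S]$ with $|T|=m$, and suppose that the polytope
$$\{t\in\operatorname{range}(\Xi_T)\mid\|\epsilon^n_T-t\|_\infty\le\eta m\}$$
is nonempty. It then has a vertex determined by at most $d$ tight constraints. There are at most $3^m$ choices of these constraints and their signs.

For each choice, the vertex depends only on the corresponding errors. At least $m-d$ other independent errors must then fall in prescribed intervals of length $2\eta m$. Each does so with probability at most $m/(25S)$. Summing over $T$, the probability of crowding is at most
$$\Big(\frac{eS}m\Big)^m3^m\Big(\frac m{25S}\Big)^{m-d}\le\Big(\frac{3e}{25}\Big)^m(25S)^d\le e^{-m}S^{2d}.$$
Since $d\ge2$, the sum over $n$ and $m>4d\log S$ is $O(S^{-3})$.

*Levels $m_0<m\le4d\log S$.* Fix $n$, an admissible $\omega$, and $T$ with $|T|=m$. Let $\mathcal B$ be the set of regular samples for which:

- no equilibrium for $(n,p^\dagger,\omega)$ has a field crowded at a level above $m$;
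- some such equilibrium has a field with $|\psi_s|\le\eta m$ for all $s\in T$.

By taking the largest crowded level, we see that every remaining failure lies in one of these sets.

We claim that two samples in $\mathcal B$ that differ only in $(\epsilon_{sn})_{s\in T}$ are within $3\eta m$ in the maximum norm. Use primes for the second sample. Let $v=\epsilon'^n-\epsilon^n$ and $M=\|v\|_\infty$. Let $y,y'$ be the equilibria in the second condition, with fields $\psi,\psi'$, and let $j=\|y-y'\|_1$.

We first compare the optimal prices. Both estimates are unconstrained, so $r'^n-r^n=v-\Pi v$. Also, $[\hat\Lambda x]_n$ changes by $S^{-1}\sum_{t\in T}h^\top\xi_tv_t$.

Couple the two ellipsoids by using the same $(\Delta_1,\dots,\Delta_N)$. Only the demands of product $n$ change, and their average absolute change is at most $(1+2K^2d)mM/S$. Hence $\|\Phi-\Phi'\|_\infty\le3K^3dmM/S$. Adding inequality (7) for the two samples gives
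$$\|p^\dagger-p'^\dagger\|^2\le2K\|\Phi-\Phi'\|_\infty\le Cd\,\eta mM.\tag{17}$$

We next compare the fields. By (5),
$$\psi'-\psi-v=-\Pi v+\beta\big(b(p'^\dagger)-b(p^\dagger)\big)+\frac\tau d\Pi(y'-y).$$
Let $E$ be the maximum norm of this vector. From (12), (17), and $dm/S\le4\rho^2$,
$$E\le4K^2\rho^2M+C\rho\sqrt{\eta mM}+C\rho\,\eta j\le\tfrac1{10}(M+\eta m+\eta j).\tag{18}$$

Both fields lie in $[-\eta m,\eta m]$ on $T$, so $M\le2\eta m+E$. If $s\notin T$ and $y_s\ne y'_s$, then $\psi_s\psi'_s\le0$, and so $|\psi_s|\le E$. By (16),
$$j\le m+\max\{m,E/\eta\}\le2m+E/\eta.$$
Substituting both bounds in (18) gives $10E\le5\eta m+2E$. Thus $M\le3\eta m$, which proves the claim.

Now condition on all errors other than $(\epsilon_{sn})_{s\in T}$. These $m$ errors are conditionally independent, with densities at most $K$. By the claim, the corresponding section of $\mathcal B$ lies in a cube of side $3\eta m$. Hence $\mathbb P[\mathcal B]\le(3K\eta m)^m$.

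The sum over $T$ is at most $(3e/50)^m\le e^{-m}$. The sum over $m>m_0$, $n$, and $\omega$ is therefore $O(S^{-10}\cdot S\cdot S^7)=O(S^{-2})$. $\square$

**Proof of Proposition 1.** Each list has at most $3+|\mathcal G|2^{12m_0}$ elements, which is polynomial in $S$.

In (4), both $F(Y,\hat\Lambda)$ and $\gamma^2\|a\|^2$ are sums over products. Moreover, $\gamma^2\|a_n\|^2\le4K^4\rho^2N\le N$. Round each $\gamma^2\|a_n\|^2$ down to a multiple of $\delta^2/N$. This changes $V$ by at most $\delta$ and leaves at most $N^3/\delta^2+1$ possible partial sums. Step 4 processes the products in order and keeps, for each partial sum, the largest contribution to $F(Y,\hat\Lambda)$. For fixed $N$, the product of the lists can instead be enumerated.

By (3) and (4), it remains to find $Y\in\prod_n\mathcal Y_n$ with
$$\max_{Y'}V(Y')-V(Y)\le\tfrac12\big(Z-\Phi(p,q)\big).\tag{19}$$
If $Z-\Phi(p,q)>\sqrt\rho N$, take the indicator of $\phi(\hat\Lambda)>0$. By (13), the left side of (19) is at most $2K^2\rho N\le\sqrt\rho N/2$.

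Otherwise, let $(Y^{\rm w},\Lambda^{\rm w})$ maximize $F$ jointly. Lemma 1(iii) applies to this pair. By (6), each column $y^{\rm w}$ of $Y^{\rm w}$ is an equilibrium for some $(n,p,\omega^{\rm w})$ with $|\beta|,\tau\le\bar\beta$. Its field is $\psi^{\rm w}=\phi^n(\Lambda^{\rm w})$.

We have $\|r^n\|_\infty\le\|\epsilon^n\|\le3K\sqrt{S\log S}$. If $|\zeta|>S$, this bound and (12) show that $y^{\rm w}$ is $0$ or $\mathbf 1$. Such a column is in the list, and we keep it.

For each other product, round $\omega^{\rm w}$ toward zero to a point $\omega\in\mathcal G$. By (12), this changes any field by at most $3K^2/S^2\le\eta$. Let $y^\dagger$ be an equilibrium for $(n,p^\dagger,\omega)$, with field $\psi^\dagger$. Define two quantities that do not depend on $n$:
$$\chi=1+\frac{\bar\beta K^2\|p-p^\dagger\|}{\eta\sqrt d},\qquad m=m_0+\chi.$$
For every $y$ and $\omega'\in\{\omega,\omega^{\rm w}\}$, (12) gives
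$$\|\psi^n(y;p,\omega')-\psi^\dagger\|_\infty\le\eta\big(\chi+\tfrac12\|y-y^\dagger\|_1\big).\tag{20}$$
If $y'$ follows $\psi^n(y;p,\omega')$, then (9) and (20) imply
$$\|y'-y^\dagger\|_1\le m+\tfrac12\|y-y^\dagger\|_1.$$
Consequently $\|y^{\rm w}-y^\dagger\|_1\le2m$, and the last iterate of Step 2 is within $2m+1$ of $y^\dagger$. By (20), both $\psi^{\rm w}$ and $\tilde\psi$ are within $2\eta m$ of $\psi^\dagger$.

It follows that $y^{\rm w}$ and $\tilde y$ can differ only where $|\psi^\dagger_s|\le2\eta m$. By (9), there are at most $2m$ such coordinates. On them, $|\psi^{\rm w}_s|$ and $|\tilde\psi_s|$ are at most $4\eta m$. Again by (9), at most $6m$ coordinates satisfy $|\tilde\psi_s|\le4\eta m$.

If $\chi\le m_0$, then $6m\le12m_0$. Step 3 therefore lists $y^{\rm w}$ for each of these products, and (19) holds with $Y=Y^{\rm w}$.

If $\chi>m_0$, then $m\le4(\chi-1)$. Form $Y$ by using $\tilde y$ for these products. Then
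$$V(Y^{\rm w})-V(Y)\le F(Y^{\rm w},\Lambda^{\rm w})-F(Y,\Lambda^{\rm w})\le\frac{NK}S\cdot2m\cdot4\eta m\le C\rho^2\|p-p^\dagger\|^2.$$
Now (7) gives (19). $\square$

**Proof of Theorem 1.** Work on the event of Lemma 2, which does not depend on $\delta$, and let $\delta'=\delta/4$.

Run the central-cut ellipsoid method (Grötschel et al. 1988) in the affine hull of $\mathcal P\times\mathcal Q$. At an infeasible center, cut with a violated constraint. At a feasible center $(p_i,q_i)$, call the oracle with tolerance $\delta'$ to obtain $\Lambda_i$. Record $f_i=f_{\Lambda_i}(p_i,q_i)$ and cut with a supergradient of $f_{\Lambda_i}$ on the affine hull. If this supergradient vanishes, then $f_i\ge Z$ and we stop.

Suppose every recorded value is below $Z-\delta'$. Each $f_{\Lambda_i}$ is concave and dominates $\Phi$, so all feasible decisions with $\Phi\ge Z-\delta'$ survive every cut. By concavity, these decisions contain a copy of $\mathcal P\times\mathcal Q$ scaled by $\min\{1,\delta'/(\max\Phi-\min\Phi)\}$.

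On a regular sample, the range of $\Phi$ is at most exponential in a polynomial of the instance size. The volume bound of the ellipsoid method thus gives a contradiction after a number of steps polynomial in the instance size and $\log(1/\delta)$.

After that many steps, return the center with the largest $f_i$. Writing $\Phi_i=\Phi(p_i,q_i)$, we have by (10)
$$Z-\delta'\le f_i\le\Phi_i+\tfrac12(Z-\Phi_i)+\delta'.$$
Hence $Z-\Phi_i\le4\delta'$ and $f_i\le\Phi_i+3\delta'$. The number $\hat Z=f_i-3\delta'$ has the stated properties. The running times follow from Proposition 1. $\square$

**Proof of Theorem 2.** Given a list of quadruples of variables, it is NP-complete to decide whether some $\pm1$ assignment sums to zero on every quadruple (2-in-4 satisfiability; Schaefer 1978). Let $M$ be the incidence matrix, with $m$ columns. By adding unused variables, we may assume that $m=D^2$ for an integer $D$ and that $\dim\ker M\ge m/2$. Let $w_1,\dots,w_m$ be the rows of a rational matrix whose columns form a basis of $\ker M$.

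For each $i\in[m]$, create eight records with the regressors
$$(1,\pm w_i,0,3),\qquad(1,0,\pm2,3),\qquad\text{and two copies of }(1,0,0,3\pm1).$$
The last entry is the price. Repeat the whole design $R$ times, so that $S=8mR$. Set
$$\hat v_s=10-\hat p_s,\quad u=(1,0,D),\quad\mathcal P=\{3\},\quad\mathcal Q=[0,10],\quad c=1,\quad g=2,\quad\gamma=1/\lceil\sqrt S\rceil.$$

The three nonconstant blocks of regressors are uncorrelated. The last covariate has variance $1$ and mean absolute value $1/2$. The price has variance $1/2$. Moreover,
$$m/2\le d\le4m,\qquad\|\hat x_s\|^2_{\Sigma^{-1}}\le8m,\qquad\|x-\bar x\|_{\Sigma^{-1}}=D,\qquad p-g\alpha^\circ\ge1.$$
Thus Assumption 2 holds with $K=4$. Assumption 3 holds when $R$ is a large constant times $m^2$. Also $\hat\Lambda=\Lambda^\star$, and the whole ellipsoid lies in $\Omega$.

Here $\varphi_{p,q}(v)=2v-|v-q|$. For $\varsigma\in\{\pm1\}^S$, let $t$ be its mean and let $\mu=S^{-1}\sum_s\varsigma_s(\xi_s-\bar\xi)$. Then
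$$14-\Phi(3,q)=\max_\varsigma\big\{t(7-q)+\gamma\|a\|\big\},\qquad a=-(2-t)(h-\bar\xi)-\mu.$$
Let $\mathcal V\subseteq\mathbb R^S$ be the span of the centered design columns, and let $E=\operatorname{dist}(\varsigma,\mathcal V)^2/S$. Then $\|\mu\|^2=1-E$, $E\ge t^2$, and $(h-\bar\xi)^\top\mu\le D/2$. Therefore
$$\|a\|^2\le(2-t)^2D^2+(2-t)D+1-E.\tag{21}$$
Set $Q=4D^2+2D+1$.

Suppose a satisfying assignment exists. On the records containing $\pm w_i$, let $\varsigma$ be $\pm$ the value of variable $i$. On the other records, let it be the displayed sign. Then $t=E=0$, and (21) is an equality. Hence $14-Z\ge\gamma\sqrt Q$.

Suppose no satisfying assignment exists. Every sign vector in $\mathbb R^m$ then violates some row of $M$ by at least $2$. Rows have norm at most $4$, so its distance from $\ker M$ is at least $1/2$. The restriction of a vector in $\mathcal V$ to the records $(1,+w_i,0,3)$ of one repetition lies in $\ker M$. Thus $E\ge R/(4S)=1/(32m)$ for every $\varsigma$.

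Let $\lambda=(4D^2+D)/(2\sqrt Q)$. Then $D^2-\lambda^2=3D^2/(4Q)\le1/4$ and $\lambda\le\sqrt Q/2$. Using $t^2\le E$ in (21), we get $\|a\|^2\le(\sqrt Q-\lambda t)^2-3E/4$, and so
$$\|a\|\le\sqrt Q-\lambda t-\frac E{4\sqrt Q}.$$
The feasible order $q=7-\gamma\lambda$ now gives
$$14-Z\le\gamma\sqrt Q-\frac\gamma{128m\sqrt Q}.$$
Since $S\ge m^3$, the two cases differ by $\Omega(1/S)$. This exceeds $2S^{-2}$ for our choice of $R$. $\square$

**Proof of Theorem 3.** The first inequality follows from (13). For the second, take a regular sample and a feasible solution of (11). Let $\bar o_s=o_s(\hat\Lambda,r_s,0)$ and $w'_s=\Sigma^{-1/2}w_s$. Let $P_s$ be the orthogonal projection onto $\xi_s^\perp$.

Perturb only row $n$ of $\hat\Lambda$, with $\Delta_n\perp\xi_s$ and $\|\Delta_n\|\le\gamma$. This leaves the residual of record $s$ unchanged, so (11) applies with $\epsilon=r_s$ and $\nu=0$. Its second constraint gives
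$$\bar o_{sn}\ge\gamma\|P_sw_s'\|,\qquad\bar o_{sn}\ge\phi_{sn}(\hat\Lambda)+\gamma\|P_s(h-w'_s)\|.$$
The two norms sum to at least $\|P_sh\|$, and neither depends on $n$.

Let $Y$ be the indicator of $\phi(\hat\Lambda)>0$, and define
$$\mu_s(Y)=\min\Big\{\sum_ny_{sn},\,N-\sum_ny_{sn}\Big\},\qquad G(p,Y)=\frac1S\sum_s\|P_sh\|\,\mu_s(Y).$$
Use the first bound on $\bar o_{sn}$ where $y_{sn}=0$ and the second where $y_{sn}=1$. Then average the first constraint of (11) at $(\hat\Lambda,r_s,0)$. Since $\sum_sD_s=0$ and $g_n\ge1/K$, the objective value is at most
$$f_{\hat\Lambda}(p,q)-\gamma G(p,Y)/K.\tag{22}$$

We now bound $G(p^\circ,Y^\circ)$ from below. Group the products into $\lfloor N/2\rfloor$ disjoint pairs. In a given record, each pair contains exactly one stockout with probability at least $1/K$. Hence $\mathbb E\mu_s(Y^\circ)\ge N/(3K)$.

Next, $S^{-1}\sum_s\xi_s\xi_s^\top=I$ implies
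$$\frac1S\sum_s\|\xi_s\|^2\|P_sh^\circ\|^2=(d-1)\|h^\circ\|^2.$$
We have $\|\xi_s\|^2\le K^2d$, $\|P_sh^\circ\|\le\|h^\circ\|$, and $\|h^\circ\|\ge\|h^\circ-\bar\xi\|\ge\sqrt d/K$. Therefore $S^{-1}\sum_s\|P_sh^\circ\|\ge\sqrt d/(2K^3)$. By Hoeffding's inequality, with probability at least $1-S^{-2}$,
$$G(p^\circ,Y^\circ)\ge N\sqrt d/(7K^4).$$

If $\lambda\ge\sqrt\rho$ and $\Phi(p,q)\ge Z-\lambda N$, then (8) gives
$$|G(p,Y)-G(p^\circ,Y^\circ)|\le NK\|p-p^\circ\|+\frac{K\sqrt d}S\sum_n\|y^n-y^{\circ n}\|_1\le C\sqrt\lambda\,N\sqrt d.$$
Choose $\lambda$ to be an absolute negative power of $K$ that makes the right side at most $N\sqrt d/(14K^4)$. Assumption 3 ensures $\lambda\ge\sqrt\rho$. For these decisions, (22) is at most $Z(0,0)-\gamma N\sqrt d/(14K^5)$.

For all other decisions, (13) shows that (22) is at most
$$\Phi(p,q)+2K^2\rho N\le Z(0,0)-\lambda N/2.$$
The two cases together prove the theorem. $\square$

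## References

Beier, René, Berthold Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* **35**(4) 855–881.

El Housni, Omar, Vineet Goyal. 2017. Beyond worst-case: A probabilistic analysis of affine policies in dynamic optimization. arXiv:1706.05737.

Gorissen, Bram, Dick den Hertog. 2013. Robust counterparts of inequalities containing sums of maxima of linear functions. *European Journal of Operational Research* **227**(1) 30–43.

Grötschel, Martin, László Lovász, Alexander Schrijver. 1988. *Geometric algorithms and combinatorial optimization*. Springer.

Helmuth, Tyler, Holden Lee, Will Perkins, Mohan Ravichandran, Qiang Wu. 2021. Approximation algorithms for the random-field Ising model. arXiv:2108.11889.

Kannan, Rohit, Güzin Bayraksan, James Luedtke. 2024. Residuals-based distributionally robust optimization with covariate information. *Mathematical Programming* **207** 369–425.

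*Managing inventory and pricing with contextual robust optimization*. Online appendix.

McCoy, Michael, Joel Tropp. 2011. Two proposals for robust PCA using semidefinite programming. *Electronic Journal of Statistics* **5** 1123–1160.

Mohajerin Esfahani, Peyman, Daniel Kuhn. 2018. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming* **171** 115–166.

Portnoy, Stephen, Roger Koenker. 1997. The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators. *Statistical Science* **12**(4) 279–300.

Schaefer, Thomas. 1978. The complexity of satisfiability problems. *Proceedings of the 10th ACM Symposium on Theory of Computing*, 216–226.

Sim, Melvyn, Qinshen Tang, Minglong Zhou, Taozeng Zhu. 2025. The analytics of robust satisficing: Predict, optimize, satisfice, then fortify. *Operations Research* **73**(5) 2708–2728.

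Spielman, Daniel, Shang-Hua Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* **51**(3) 385–463.

Xu, Guanglin, Samuel Burer. 2018. A copositive approach for two-stage adjustable robust optimization with uncertain right-hand sides. *Computational Optimization and Applications* **70**(1) 33–59.

Zhang, Hongyan, Yugang Yu, Qinshen Tang, Ye Shi, Li Chen. 2026. Data-driven robust inventory planning and advertising under product return. arXiv:2611.16778.

Zhu, Taozeng, Jingui Xie, Melvyn Sim. 2022. Joint estimation and robustness optimization. *Management Science* **68**(3) 1659–1677.
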